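# The Linear PIR Capacity With Colluding Nodes for Almost All Long Codes in Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without collusion, every maximum distance separable (MDS) code and every cyclic code achieves the MDS capacity of private information retrieval (PIR). We show that this changes when $t\ge2$ nodes collude. We consider all linear protocols in which each node returns at most $d$ symbols, over fields whose characteristic is large in terms of $d$ and the blocklength $n$. For almost all codes of fixed rate $\rho$, and up to a term that vanishes as $n\to\infty$, the best PIR rate for many files is $(1-\rho)^t$. These codes are MDS, yet Reed–Solomon codes approach $1-\rho$ for every fixed $t$. To the same accuracy, we find the best rate for every number of files when $\rho t\le1$, and we show that downloading all files is optimal as $t\to\infty$. In the same model, we characterize the cyclic codes of prime length, over a splitting field and with rate bounded away from one, for which a fixed number of colluding nodes costs asymptotically nothing.

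## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user fetch one of $f$ files from a set of nodes while hiding which file is wanted. In a coded distributed storage system (DSS), each file is spread over $n$ nodes by an $[n,k]$ linear code of rate $\rho=k/n$. A protocol is judged by its PIR rate, which is the file size divided by the download. It is $t$-private if no $t$ colluding nodes learn anything about the request.

The best rate is known for replicated storage [2], [3], and for maximum distance separable (MDS) codes when $t=1$ [4]. The latter is the *MDS-PIR capacity* $(1+\rho+\dots+\rho^{f-1})^{-1}$, which tends to $1-\rho$. Lin, Kumar, Rosnes, and Graell i Amat [5], [6] showed that the MDS property is not needed to reach it. It suffices that the coordinates can be covered evenly by information sets, as they can for cyclic and Reed–Muller codes.

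For $t\ge2$, the role of the storage code is much less understood. Generalized Reed–Solomon (GRS) codes achieve the rate $1-(k+t-1)/n$ through their star products [7]. This method was extended to other codes in [6], [8]. For an arbitrary MDS code, Zhang and Ge [9] gave a protocol whose rate for many files is about $(1-\rho)^t$, and they noted that it is unclear whether other codes can match GRS codes. Better protocols for two files appear in [10], [11]. Upper bounds are known for special parameters [10], [11] and for linear protocols of full support-rank [12], [13]. A bound valid for all MDS codes cannot fall below the GRS rate, so these results leave open which rate is the right one for a typical code.

In this paper, we answer this question for linear protocols in large characteristic. Fix the code rate, let $n$ be large, and let $d$ be any bound on the number of symbols returned by a node. If the characteristic is large in terms of $n$ and $d$, then the following hold for almost all codes, with an error that vanishes as $n\to\infty$ uniformly in $d$, $t$, and $f$.

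- For many files, the best rate is the Zhang–Ge rate. For $\rho=1/2$ and $t=10$, it is about $10^{-3}$, while GRS codes approach $1/2$.
- The Zhang–Ge protocol is optimal for every $f$ when $kt\le n$, and the protocol of [11] is optimal for $t=f=2$.
- No protocol exceeds the trivial rate $1/f$ by more than $\sqrt{2/(\rho t)}$.

We also treat cyclic codes of prime length in this model. If the field contains the $n$-th roots of unity and the rate is bounded away from one, such codes approach $1-\rho$ against a fixed $t\ge2$ exactly when their set of nonzeros is almost invariant under a nonzero shift.

The main step is a rank bound that holds for all choices of query spaces at once. Star products of two independent random codes were studied in [18]. Here, however, the queries are chosen after the code is known. They can also have far more free parameters than the code, so a counting argument does not apply. We instead prove the bound over $\mathbb C$, near a sparse matrix of large girth, and transfer it to finite fields. The proof uses the classical scaling of subspaces to isotropic position [14], [15], which was applied to ranks of block matrices in [16].

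*Notation:* We write $\mathbb N_a=\{1,\dots,a\}$. Matrices and vectors are in bold, except for elements of abstract vector spaces and operators on them. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\mathsf F}$, and $\mathbb E$ denotes expectation.

## II. Preliminaries and System Model

### A. Definitions

**Definition 1.** An *arrangement* $\mathcal V$ over a field $\mathbb F$ is a finite-dimensional vector space $V$ with subspaces $V_1,\dots,V_n$. Its size is $|\mathcal V|=\sum_j\dim V_j$, and we write $V_{\mathcal T}=\sum_{j\in\mathcal T}V_j$. For a subspace $U\subseteq V$, the arrangement $\mathcal V\cap U$ consists of the subspaces $V_j\cap U$ of $U$. The arrangement $\mathcal V/U$ consists of the subspaces $(V_j+U)/U$ of $V/U$.

We have $|\mathcal V|=|\mathcal V\cap U|+|\mathcal V/U|$. By the modular law, $(\mathcal V\cap U')/U=(\mathcal V/U)\cap(U'/U)$ whenever $U\subseteq U'$.

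**Definition 2.** For a $k\times n$ matrix $\mathbf G=(\mathbf g_1|\dots|\mathbf g_n)$, let
$$
r_{\mathbf G}(\mathcal V)=\dim\sum_{j=1}^n V_j\otimes\mathbf g_j,
\qquad
\phi(\mathcal V)=\min_{U\subseteq V}\bigl\{k\dim U+|\mathcal V/U|\bigr\},
$$
where the sum is taken in $V\otimes\mathbb F^k$.

Projecting onto $(V/U)\otimes\mathbb F^k$ gives
$$
r_{\mathbf G}(\mathcal V)=\dim\Bigl((U\otimes\mathbb F^k)\cap\sum_jV_j\otimes\mathbf g_j\Bigr)+r_{\mathbf G}(\mathcal V/U).\tag{1}
$$
The first term on the right lies between $r_{\mathbf G}(\mathcal V\cap U)$ and $k\dim U$. Hence
$$
r_{\mathbf G}(\mathcal V\cap U)+r_{\mathbf G}(\mathcal V/U)\le r_{\mathbf G}(\mathcal V)\le\phi(\mathcal V)\le|\mathcal V|.\tag{2}
$$
The bound $\phi$ does not depend on the entries of $\mathbf G$. It has the form of the subspace formula for noncommutative rank [17].

**Definition 3.** A matrix $\mathbf G$ over $\mathbb F$ is *$(\epsilon,d)$-tight* if $r_{\mathbf G}(\mathcal V)\ge(1-\epsilon)\phi(\mathcal V)$ for every arrangement over the algebraic closure $\overline{\mathbb F}$ in which all $\dim V_j\le d$.

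**Example 1.** Let $\mathbf g_j=(1,x_j,\dots,x_j^{k-1})^{\mathsf T}$ with distinct $x_j$ and $k<n$. Let $V_j\subseteq\mathbb F^2$ be spanned by $(1,x_j)$. Then $r_{\mathbf G}(\mathcal V)=k+1$, whereas $\phi(\mathcal V)=\min(2k,n)$. Long GRS codes of fixed rate are therefore far from tight, and this is what the protocol of [7] exploits.

**Definition 4.** A statement holds for *almost all* $[n,k]$ codes if there is a nonzero integer polynomial $\Psi$ in $kn$ variables with the following property. Every $k\times n$ matrix $\mathbf G$ over a finite field with $\Psi(\mathbf G)\ne0$ generates an $[n,k]$ code for which the statement holds.

If the characteristic of $\mathrm{GF}(q)$ is large enough, then $\Psi$ remains nonzero over $\mathrm{GF}(q)$. By the Schwartz–Zippel lemma, the statement then fails for at most a fraction $\deg\Psi/q$ of all matrices. We may multiply $\Psi$ by a factorial and by all $k\times k$ minors. Thus we may always assume that $q$ is large and that the code is MDS.

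### B. System Model

The files $\mathbf X^{(1)},\dots,\mathbf X^{(f)}$ are independent and uniformly distributed $\beta\times k$ matrices over $\mathbb F=\mathrm{GF}(q)$. Stacking them gives a $\beta f\times k$ matrix $\mathbf X$. The storage code $\mathcal C$ has generator matrix $\mathbf G$, and node $j$ stores $\mathbf X\mathbf g_j$. An *information set* is a set of $k$ coordinates whose columns in $\mathbf G$ are linearly independent. We write $\mathbf e_{m,i}$ for the unit row vector that selects row $i$ of file $m$ from $\mathbf X$.

### C. Privacy Model

To retrieve file $m$, the user draws query matrices $\mathbf Q_1^{(m)},\dots,\mathbf Q_n^{(m)}$ over $\mathbb F$, independently of the files. Each matrix has $\beta f$ columns and at most $d$ rows. Node $j$ returns $\mathbf Q_j^{(m)}\mathbf X\mathbf g_j$. The joint distribution of the queries is arbitrary.

**Definition 5.** Such a scheme is a *$t$-private linear protocol* if the following conditions hold.

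1. *Privacy:* For every set $\mathcal T$ of at most $t$ nodes, the distribution of $(\mathbf Q_j^{(m)})_{j\in\mathcal T}$ does not depend on $m$.
2. *Recovery:* The queries and the responses determine $\mathbf X^{(m)}$.

**Definition 6.** The PIR rate is $\mathsf R=\beta k/\mathsf D$, where $\mathsf D$ is the expected number of downloaded symbols. The *linear PIR capacity* $\mathsf C^{(d)}_{f,t}(\mathcal C)$ is the supremum of $\mathsf R$ over all $\beta$ and all $t$-private linear protocols with at most $d$ rows per query. It is zero if there is no such protocol.

For $t\in\mathbb N_{n-k}$, put
$$
\alpha_t=\frac{\binom{n-t}{k}}{\binom nk}=\prod_{s=0}^{t-1}\Bigl(1-\frac{k}{n-s}\Bigr).
$$
Then $\alpha_t\le(1-\rho)^t$, and the difference tends to zero for fixed $t$ as $n\to\infty$.

## III. The Linear PIR Capacity of Almost All Codes

### A. Achievable PIR Rates

The protocol of [5] is built from a family of information sets that covers no coordinate too often. With collusion, one counts instead the information sets met by $t$ coordinates. The next lemma is a file-independent version of the construction of Zhang and Ge [9].

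**Lemma 1.** Suppose that $\mathcal C$ has information sets $\mathcal I_1,\dots,\mathcal I_\nu$ such that any $t$ coordinates meet at most $\kappa<\nu$ of them, and let $q\ge\nu$. Then for every $f$ there is a $t$-private linear protocol of rate $1-\kappa/\nu$. In it, node $j$ returns one symbol for each $\mathcal I_i$ that contains $j$.

*Proof:* Take $\beta=\nu-\kappa$ and distinct $x_1,\dots,x_\nu\in\mathbb F$. The user draws independent uniform row vectors $\mathbf r_0,\dots,\mathbf r_{\kappa-1}\in\mathbb F^{\beta f}$ and sets
$$
\mathbf q(x)=\sum_{s=0}^{\kappa-1}\mathbf r_sx^s+\sum_{s=1}^{\beta}\mathbf e_{m,s}x^{\kappa+s-1}.
$$
Every node in $\mathcal I_i$ receives $\mathbf q(x_i)$. Any $t$ nodes see at most $\kappa$ values of $\mathbf q$, and these are independent and uniform. The responses from $\mathcal I_i$ determine $\mathbf q(x_i)\mathbf X$. Interpolation gives $\mathbf q(x)\mathbf X$, whose top $\beta$ coefficients are the rows of $\mathbf X^{(m)}$. The download is $\nu k$. ∎

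For any MDS code over a sufficiently large field and $t\le n-k$, the following rates are thus achieved by linear protocols.

1. The rate $\alpha_t$, for every $f$, with $d=\binom{n-1}{k-1}$. This is Lemma 1 applied to all $k$-subsets.
2. The rate $\alpha_t/(1-(1-\alpha_t)^f)$, by [9, Th. 1].
3. The rate $\bigl(2-\frac{k(n-k)}{n(n-1)}\bigr)^{-1}\ge(2-\rho+\rho^2)^{-1}$, when $t=f=2$ and $2k\ge n$, by [11, Sec. III].
4. The rate $1/f$, by downloading everything from an information set.

In the last three cases, the required $d$ depends only on $n$, $k$, $t$, and $f$.

### B. Main Result

**Theorem 1.** Fix $\rho_0,\epsilon\in(0,1)$. There is an $n_0=n_0(\rho_0,\epsilon)$ with the following property. Let $n\ge n_0$, $\rho_0n\le k<n$, and $d\ge1$. Then almost all $[n,k]$ codes $\mathcal C$ satisfy, for all $f\ge1$ and $t\in\mathbb N_{n-k}$,
$$
\mathsf C^{(d)}_{f,t}(\mathcal C)\le\alpha_t+\frac{\rho t}{f}+\epsilon,\tag{3}
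$$
$$
\mathsf C^{(d)}_{f,t}(\mathcal C)\le\frac{\alpha_t}{1-(1-\alpha_t)^f}+\epsilon\qquad\text{if }kt\le n,\tag{4}
$$
$$
\mathsf C^{(d)}_{f,t}(\mathcal C)\le\frac1{2-\rho+\rho^2}+\epsilon\qquad\text{if }t=f=2\text{ and }2k\ge n,\tag{5}
$$
$$
\mathsf C^{(d)}_{f,t}(\mathcal C)\le\frac1f+\sqrt{\frac2{\rho t}}+\epsilon.\tag{6}
$$

The polynomial of Definition 4 depends on $d$, and so does the required characteristic. The threshold $n_0$ does not. Hence $d$ can be taken large enough to admit the four protocols above. The bounds (3)–(6) then match them, in that order, up to the stated error terms. In particular, we obtain the capacity for many files.

**Corollary 1.** In Theorem 1, let $d\ge\binom{n-1}{k-1}$. Then almost all $[n,k]$ codes are MDS and satisfy
$$
\alpha_t\le\mathsf C^{(d)}_{f,t}(\mathcal C)\le\alpha_t+2\epsilon\qquad\text{for all }t\in\mathbb N_{n-k}\text{ and }f\ge t/\epsilon .
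$$

We remark that $\epsilon$ cannot be removed from Theorem 1, since the rate of [11] is slightly larger than $(2-\rho+\rho^2)^{-1}$. Theorem 1 is the combination of Theorems 2 and 3 below.

## IV. Upper Bounds for Tight Codes

In this section, we prove (3)–(6) for every tight code, over any finite field. Privacy constrains only $t$ query spaces at a time, so we first estimate $\phi$ from such partial views.

### A. Local Estimates

Let $t\in\mathbb N_{n-k}$. Write $u_s(\mathcal V)$ for the average of $\dim V_{\mathcal T}$ over all $s$-subsets $\mathcal T\subseteq\mathbb N_n$.

**Lemma 2.** Every arrangement satisfies $ku_t\ge(1-\alpha_t)\phi$.

*Proof:* Take $U=V_{\mathcal T}$ in Definition 2 and average over all $s$-subsets $\mathcal T$. This gives $\phi\le ku_s+(n-s)(u_{s+1}-u_s)$, which rearranges to
$$
\phi-ku_{s+1}\le\Bigl(1-\frac k{n-s}\Bigr)(\phi-ku_s).
$$
The factors are positive for $s<t$, and $u_0=0$. Iterating proves the claim. ∎

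A real function of an arrangement is *$t$-local* if it is a finite sum of functions, each depending only on $V$ and on at most $t$ of the subspaces $V_j$.

**Lemma 3.** In each of the following cases, there is a $t$-local function $\psi$ such that all arrangements satisfy
$$
\mu\,\phi(\mathcal V)-\eta|\mathcal V|\le\psi(\mathcal V)\le\phi(\mathcal V).\tag{7}
$$

- (a) $kt\le n$, $\mu=1-\alpha_t$, and $\eta=0$.
- (b) $t=2$, $2k\ge n$, $\mu=1-\rho+\rho^2$, and $\eta=0$.
- (c) $\mu=1$ and $\eta=\sqrt{2/(\rho t)}$.

*Proof:* Every subspace $U$ satisfies
$$
u_s\le\dim U+\frac sn|\mathcal V/U|.\tag{8}
$$

(a) Take $\psi=ku_t$. Then (8) gives $\psi\le\phi$, and Lemma 2 gives the lower bound.

(b) Take $\psi=(2k-n)u_1+(n-k)u_2$. Again (8) gives $\psi\le\phi$. By Lemma 2, we have $nu_1\ge\phi$ and $nu_2\ge(2-\rho)\phi$. Finally, $(2\rho-1)+(1-\rho)(2-\rho)=\mu$.

(c) If $\rho t\le2$, take $\psi=0$. Otherwise, let $j_1,\dots,j_t$ be independent and uniform on $\mathbb N_n$. Put $\delta_j(U)=\dim V_j-\dim(V_j\cap U)$ and
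$$
F_s(U)=\rho t\dim U+\sum_{i=1}^s\delta_{j_i}(U),\qquad\psi=\frac nt\,\mathbb E\min_UF_t(U).
$$
This function is $t$-local. Inserting a subspace that attains $\phi$ shows that $\psi\le\phi$.

Each $F_s$ satisfies $F_s(U+U')+F_s(U\cap U')\le F_s(U)+F_s(U')$. It therefore has a unique largest minimizer $U_s$. The same inequality gives $F_{s-1}(U_{s-1}+U_s)\le F_{s-1}(U_s)$. Since $\delta_{j_s}$ is nonincreasing, $U_{s-1}+U_s$ also minimizes $F_s$. Thus $U_{s-1}\subseteq U_s$.

Let $b=|\mathcal V|/n$. From $F_t(U_t)\le F_t(0)$ we get $\mathbb E\dim U_t\le b/\rho$. Since $j_s$ is independent of $U_{s-1}$,
$$
\begin{aligned}
\frac\phi n&\le\mathbb E\bigl[\rho\dim U_{s-1}+\delta_{j_s}(U_{s-1})\bigr]\\
&\le\mathbb E\bigl[\rho\dim U_s+\delta_{j_s}(U_s)\bigr]+\mathbb E\bigl[\dim U_s-\dim U_{s-1}\bigr].
\end{aligned}
$$
The subspace $U_s$ depends symmetrically on $j_1,\dots,j_s$. The first expectation in the last line therefore equals
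$$
\frac1t\mathbb E\min F_s+\frac{t-s}t\,\mathbb E\,\delta_{j_s}(U_s)\le\frac\psi n+\frac{t-s}t\,b.
$$
Let $h=\lceil\sqrt{2t/\rho}\,\rceil$, which is at most $t$. Averaging over $s=t-h+1,\dots,t$ gives
$$
\frac{\phi-\psi}n\le\frac{h-1}{2t}\,b+\frac b{\rho h}\le b\sqrt{\frac2{\rho t}}.\qquad∎
$$

### B. Upper Bounds on the PIR Rate

Fix a $t$-private linear protocol. Write $V=\overline{\mathbb F}^{\beta f}=L_1\oplus\dots\oplus L_f$, where $L_m$ is spanned by $\mathbf e_{m,1},\dots,\mathbf e_{m,\beta}$. Let $\mathcal V^{(m)}$ be the random arrangement of the row spaces of $\mathbf Q_1^{(m)},\dots,\mathbf Q_n^{(m)}$ in $V$. Removing dependent rows from each query can only raise the rate. We may therefore assume that $\mathsf D=\mathbb E|\mathcal V^{(m)}|$, which by privacy does not depend on $m$.

The responses are the linear forms $\mathbf q\otimes\mathbf g_j$ in $\mathbf X$, where $\mathbf q$ is a row of $\mathbf Q^{(m)}_j$. Any linear form that they determine lies in their span. Recovery thus means that, with probability one,
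$$
L_m\otimes\overline{\mathbb F}^k\subseteq\sum_jV_j^{(m)}\otimes\mathbf g_j.\tag{9}
$$

Let $\lambda_s^{(m)}$ be the average of $\dim(V^{(m)}_{\mathcal T}\cap L_m)$ over all $s$-subsets $\mathcal T$. For $s\le t$, the distribution of $V_{\mathcal T}^{(m)}$ does not depend on $m$. Moreover, every subspace $N$ satisfies $\sum_m\dim(N\cap L_m)\le\dim N$. It follows that
$$
\frac1f\sum_{m=1}^f\mathbb E\,\lambda_s^{(m)}\le\frac{s\,\mathsf D}{nf}\qquad(s\le t).\tag{10}
$$

**Theorem 2.** If $\mathcal C$ has an $(\epsilon,d)$-tight generator matrix, then (3)–(6) hold for all $f\ge1$ and $t\in\mathbb N_{n-k}$.

*Proof:* We begin with (3). Fix $m$ and a realization $\mathcal V$ of $\mathcal V^{(m)}$. By (1), (2), (9), and tightness,
$$
\phi(\mathcal V)\ge r_{\mathbf G}(\mathcal V)=\beta k+r_{\mathbf G}(\mathcal V/L_m)\ge\beta k+\phi(\mathcal V/L_m)-\epsilon|\mathcal V|.\tag{11}
$$
Choose $U\supseteq L_m$ such that $\phi(\mathcal V/L_m)=k(\dim U-\beta)+|\mathcal V/U|$. Restricting the minimum in Definition 2 to subspaces of $U$, and then applying Lemma 2, gives
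$$
\phi(\mathcal V)\le\phi(\mathcal V\cap U)+|\mathcal V/U|\le ku_t(\mathcal V\cap U)+\alpha_t|\mathcal V|+|\mathcal V/U|.
$$
Both $\sum_{j\in\mathcal T}(V_j\cap U)$ and $L_m$ lie in $U$, and their intersection lies in $V_{\mathcal T}\cap L_m$. Hence $u_t(\mathcal V\cap U)\le\dim U-\beta+\lambda_t^{(m)}$, and so
$$
\phi(\mathcal V)\le\phi(\mathcal V/L_m)+\alpha_t|\mathcal V|+k\lambda_t^{(m)}.
$$
Comparing with (11), we obtain $\beta k\le(\alpha_t+\epsilon)|\mathcal V|+k\lambda_t^{(m)}$. Taking expectations, averaging over $m$, and using (10) proves (3).

For the other bounds, we remove the files one at a time, as in [2], [4]. Let $\psi$ satisfy (7). Put $L_{\le m}=L_1\oplus\dots\oplus L_m$, with $L_{\le0}=0$, and
$$
\Phi_m=\mathbb E\,\phi(\mathcal V^{(m)}/L_{\le m-1}),\qquad\Phi_{f+1}=0.
$$
The inclusion (9) passes to the quotient by $L_{\le m-1}$, in which $L_m$ still has dimension $\beta$. As in (11),
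$$
\Phi_m\ge\beta k-\epsilon\mathsf D+\mathbb E\,\phi(\mathcal V^{(m)}/L_{\le m}).
$$
For $m<f$, privacy and the locality of $\psi$ give
$$
\mathbb E\,\phi(\mathcal V^{(m)}/L_{\le m})\ge\mathbb E\,\psi(\mathcal V^{(m)}/L_{\le m})=\mathbb E\,\psi(\mathcal V^{(m+1)}/L_{\le m})\ge\mu\Phi_{m+1}-\eta\mathsf D.
$$
Thus $\Phi_m\ge\beta k-(\epsilon+\eta)\mathsf D+\mu\Phi_{m+1}$ for all $m\in\mathbb N_f$. Since $\mathsf D\ge\Phi_1$, we conclude that
$$
\mathsf R\le(1+\mu+\dots+\mu^{f-1})^{-1}+\eta+\epsilon.
$$
The three cases of Lemma 3 give (4), (5), and (6). ∎

## V. Almost All Codes Are Tight

We first work over $\mathbb C$, where we find an open set of matrices that are $(\epsilon,d)$-tight for every $d$.

### A. Balanced Arrangements

A complex arrangement with $\dim V=v\ge1$ is *balanced* if $V$ has an inner product for which the orthogonal projections $P_j$ onto the $V_j$ satisfy
$$
\sum_{j=1}^nP_j=\frac{|\mathcal V|}v\,I.\tag{12}
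$$
The next lemma combines the Harder–Narasimhan filtration with the scaling theorems of [14], [15]. We include a proof of the form that we need.

**Lemma 4.** Every complex arrangement has a chain $0=U_0\subset\dots\subset U_h=V$ whose pieces $\mathcal V_i=(\mathcal V\cap U_i)/U_{i-1}$ are balanced. With $v_i=\dim(U_i/U_{i-1})$, the ratios $|\mathcal V_i|/v_i$ are nonincreasing in $i$.

*Proof:* Among the nonzero subspaces $U$ that maximize $|\mathcal V\cap U|/\dim U$, let $U_1$ have the smallest dimension. Continue in the same way in $\mathcal V/U_1$. The ratios are nonincreasing, since otherwise $U_{i+1}/U_{i-1}$ would have had a larger ratio than $U_i/U_{i-1}$.

It remains to show that each piece is balanced. Call the piece $\mathcal V$ and identify its ambient space with $\mathbb C^v$. By construction and integrality, every subspace $0\ne U\ne\mathbb C^v$ satisfies
$$
\frac{|\mathcal V|}v\dim U-|\mathcal V\cap U|\ge\frac1v.\tag{13}
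$$
Let the columns of $\mathbf W_j$ be a basis of $V_j$. On positive definite matrices $\mathbf H$ of determinant one, consider
$$
F(\mathbf H)=\sum_j\ln\det(\mathbf W_j^*\mathbf H\mathbf W_j).
$$

We claim that $F$ attains its infimum. Take a minimizing sequence, with eigenvalues $e^{\theta_1}\le\dots\le e^{\theta_v}$. After passing to a subsequence, the orthonormal eigenbases converge. Let $N_s$ be the span of the first $s$ limit vectors, and put $D_s=|\mathcal V\cap N_s|$ and
$$
\mathcal K_j=\{s:V_j\cap N_s\ne V_j\cap N_{s-1}\}.
$$
In the limit basis, the last nonzero coordinate of any nonzero vector of $V_j$ lies in $\mathcal K_j$. So the minor of $\mathbf W_j$ on the rows $\mathcal K_j$ is nonzero in that basis, and it is bounded away from zero in nearby bases. The Cauchy–Binet formula, the identity $\sum_s\theta_s=0$, and (13) now give
$$
F(\mathbf H)+O(1)\ge\sum_{s=1}^v\theta_s(D_s-D_{s-1})=\sum_{s=1}^{v-1}(\theta_{s+1}-\theta_s)\Bigl(\frac{s|\mathcal V|}v-D_s\Bigr)\ge\frac{\theta_v-\theta_1}v.
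$$
Hence the $\theta_s$ stay bounded, and a minimizer exists.

Change basis so that the minimizer is the identity. For every traceless Hermitian $\mathbf Y$, the derivative of $F(e^{x\mathbf Y})$ at $x=0$ is $\operatorname{tr}(\mathbf Y\sum_jP_j)$, and it must vanish. So $\sum_jP_j$ is a scalar, and taking traces gives (12). ∎

For this chain, $|\mathcal V\cap U_i|=|\mathcal V_1|+\dots+|\mathcal V_i|$. By (2), we also have
$$
r_{\mathbf G}(\mathcal V)\ge\sum_{i=1}^hr_{\mathbf G}(\mathcal V_i).\tag{14}
$$

### B. A Sparse Matrix

The *graph* of a matrix $\mathbf A\in\{0,1\}^{k\times n}$ joins row $a$ to column $j$ when $A_{aj}=1$. Let $\mathbf J$ be the $n\times n$ all-one matrix.

**Lemma 5.** Fix $\rho_0,\zeta\in(0,1)$ and an integer $\ell\ge1$. Let $n$ be sufficiently large, $\rho_0n\le k\le n$, and $\Delta=(\ln n)^2$. Then there is a matrix $\mathbf A\in\{0,1\}^{k\times n}$ such that

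1. its graph has no cycle of length at most $4\ell$,
2. every column has weight at least $1+(1-\zeta)\Delta$, and
3. the matrix $\mathbf M=\Delta^{-2}\mathbf A^{\mathsf T}\mathbf A$ satisfies $\|\mathbf M-\mathbf J/k\|\le\zeta$.

*Proof:* Choose the entries independently, each equal to one with probability $\Delta/k$. The following three events have probability tending to one.

First, all column weights are $(1+o(1))\Delta$, by the Chernoff bound.

Second, $\|\mathbf A-\mathbb E\mathbf A\|=o(\Delta)$. Indeed, the matrix Bernstein inequality [19, Th. 1.6], applied to the individual centered entries, gives
$$
\Pr\bigl[\|\mathbf A-\mathbb E\mathbf A\|\ge x\bigr]\le(k+n)\exp\Bigl(-\frac{x^2/2}{\Delta/\rho_0+x/3}\Bigr),
$$
and we take $x=(\ln n)^{7/4}$.

Third, the cycles of length at most $4\ell$ are vertex-disjoint. Two such cycles with a common vertex contain a subgraph with $s\le8\ell$ vertices and $s+1$ edges. The expected number of these subgraphs is $O(\Delta^{8\ell+1}/n)$.

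Take an outcome in all three events and delete one edge from each short cycle. The deleted edges form a matching. Each column weight therefore drops by at most one, and $\mathbf A$ changes by at most one in norm. Conditions 1 and 2 follow. Condition 3 follows because $(\mathbb E\mathbf A)^{\mathsf T}(\mathbb E\mathbf A)=\Delta^2\mathbf J/k$ and $\|\mathbb E\mathbf A\|\le\Delta/\sqrt{\rho_0}$. ∎

### C. The Rank Bound

**Lemma 6.** Fix $\rho_0,\epsilon\in(0,1)$. Let $n$ be sufficiently large and $\rho_0n\le k\le n$. There is a nonempty open set $\mathcal O\subseteq\mathbb C^{k\times n}$ such that
$$
r_{\mathbf G}(\mathcal V)\ge(1-\epsilon)\min(|\mathcal V|,kv)
$$
for every $\mathbf G\in\mathcal O$ and every balanced arrangement $\mathcal V$, of any dimension $v$.

*Proof:* Choose $\ell$ with $(1-\epsilon/2)^\ell\le\epsilon/32$. Then choose $\zeta\in(0,1)$ with
$$
(1-\zeta)^{-2\ell}\le2,\qquad\ell\zeta(1+1/\rho_0)^{\ell-1}\le\epsilon/32.
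$$
Let $\mathbf A$ and $\mathbf M$ be given by Lemma 5, and let $w_j$ be the weight of column $j$ of $\mathbf A$. Let $\mathcal V$ be balanced with $|\mathcal V|>0$, and use an inner product that satisfies (12).

For $\mathcal J\subseteq\mathbb N_n$, let $Z_{\mathcal J}$ be the space of tuples $z=(z_1,\dots,z_n)$ such that $z_j\in V_j$, $z_j=0$ for $j\notin\mathcal J$, and $\sum_jz_j\otimes\mathbf g_j=0$. Then
$$
r_{\mathbf G}(\mathcal V)\ge\sum_{j\in\mathcal J}\dim V_j-\dim Z_{\mathcal J}.\tag{15}
$$
We bound $\dim Z_{\mathcal J}$ using an operator that has small Frobenius norm but is close to $\pm I$ on $Z_{\mathcal J}$.

*Step 1. The operator.* Put $P_j'=P_j$ for $j\in\mathcal J$, and $P'_j=0$ otherwise. An *$s$-path* is a walk $\pi=(j_0,a_1,j_1,\dots,a_s,j_s)$ in the graph of $\mathbf A$ that starts at a column and never backtracks. Its coefficient is
$$
c(\pi)=\frac1{w_{j_0}(w_{j_1}-1)\cdots(w_{j_{s-1}}-1)},
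$$
with $c(\pi)=1$ when $s=0$. Define an operator $B_s$ on $V^n$ by
$$
(B_sz)_{j_0}=\sum_\pi c(\pi)\,P'_{j_0}P'_{j_1}\cdots P'_{j_s}z_{j_s},
$$
where the sum runs over the $s$-paths that start at $j_0$.

Let $z\in Z_{\mathcal J}$, so that $P'_jz_j=z_j$ and $B_0z=z$. Put $y_a=\sum_jA_{aj}z_j$. Fix an $s$-path up to the row $a_s$. Summing $z_{j_s}$ over the possible last columns gives $y_{a_s}-z_{j_{s-1}}$. The number of choices of $a_s$ is exactly the last factor in the denominator of $c(\pi)$. Hence, for $1\le s\le\ell$,
$$
(B_sz+B_{s-1}z)_{j_0}=\sum_{(j_0,a_1,\dots,j_{s-1},a_s)}c(\pi)\,P'_{j_0}\cdots P'_{j_{s-1}}y_{a_s}.
$$
Products of orthogonal projections have norm at most one. Taking the alternating sum over $s$, we get
$$
\|B_\ell z-(-1)^\ell z\|\le K\|y\|,
$$
where $K>0$ depends only on $\mathbf A$ and $\ell$. In particular, $K$ does not depend on $\mathcal V$ or $\mathcal J$.

Since $\sum_jG_{aj}z_j=0$ for all $a$, we have $\|y\|\le\|\mathbf A-\mathbf G\|\,\|z\|$. Define
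$$
\mathcal O=\{\mathbf G:\|\mathbf G-\mathbf A\|<1/(2K)\}.
$$
For $\mathbf G\in\mathcal O$, every $z\in Z_{\mathcal J}$ satisfies $\|B_\ell z\|\ge\|z\|/2$. Summing the squares over an orthonormal basis of $Z_{\mathcal J}$ gives
$$
\dim Z_{\mathcal J}\le4\|B_\ell\|_{\mathsf F}^2.\tag{16}
$$

*Step 2. Using the girth.* Include each column in $\mathcal J$ independently with probability
$$
\tau=(1-\epsilon/2)\min\bigl(1,\,kv/|\mathcal V|\bigr).
$$
There are no cycles of length at most $4\ell$, so an $\ell$-path has distinct vertices and is determined by its endpoints. Each block of $B_\ell$ thus has at most one term, which is retained with probability $\tau^{\ell+1}$. Also, $c(\pi)^2\le2\Delta^{-2\ell}$, and $\Delta^2M_{ij}$ counts the rows adjacent to both $i$ and $j$. Therefore
$$
\mathbb E\|B_\ell\|_{\mathsf F}^2\le2\tau^{\ell+1}\Sigma,\qquad
\Sigma=\sum_{j_0,\dots,j_\ell}M_{j_0j_1}\cdots M_{j_{\ell-1}j_\ell}\|P_{j_0}\cdots P_{j_\ell}\|_{\mathsf F}^2.\tag{17}
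$$

*Step 3. Using the expansion.* Consider $n$-tuples $Y=(Y_j)$ of operators on $V$, with inner product $\langle Y,Y'\rangle=\sum_j\operatorname{tr}(Y_j^*Y'_j)$. For an $n\times n$ matrix $\mathbf N$, define
$$
(T_{\mathbf N}Y)_j=P_j\Bigl(\sum_iN_{ji}Y_i\Bigr)P_j.
$$
The map $\mathbf N\mapsto T_{\mathbf N}$ is linear, and $\|T_{\mathbf N}\|\le\|\mathbf N\|$. The tuple $P=(P_j)$ satisfies
$$
\langle P,P\rangle=|\mathcal V|,\qquad\Sigma=\langle P,T_{\mathbf M}^\ell P\rangle,\qquad T_{\mathbf J/k}P=\frac{|\mathcal V|}{kv}P,
$$
where the last identity follows from (12). Both $\mathbf M$ and $\mathbf J/k$ have norm at most $1+1/\rho_0$. Telescoping gives $\|T_{\mathbf M}^\ell-T_{\mathbf J/k}^\ell\|\le\epsilon/32$, and hence
$$
\Sigma\le|\mathcal V|\Bigl[\Bigl(\frac{|\mathcal V|}{kv}\Bigr)^\ell+\frac\epsilon{32}\Bigr].
$$
Since $\tau\le1$ and $\tau|\mathcal V|/(kv)\le1-\epsilon/2$, the bounds (16) and (17) yield
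$$
\mathbb E\dim Z_{\mathcal J}\le8\tau|\mathcal V|\Bigl[(1-\epsilon/2)^\ell+\frac\epsilon{32}\Bigr]\le\frac\epsilon2\,\tau|\mathcal V|.
$$
Taking expectations in (15), we conclude that
$$
r_{\mathbf G}(\mathcal V)\ge(1-\epsilon/2)\,\tau|\mathcal V|\ge(1-\epsilon)\min(|\mathcal V|,kv).\qquad∎
$$

**Theorem 3.** Fix $\rho_0,\epsilon\in(0,1)$. There is an $n_0=n_0(\rho_0,\epsilon)$ such that, for all $n\ge n_0$, $\rho_0n\le k<n$, and $d\ge1$, almost all $[n,k]$ codes have an $(\epsilon,d)$-tight generator matrix.

*Proof:* Take $n_0$ and $\mathcal O$ from Lemma 6. Let $\mathbf G\in\mathcal O$, and let $\mathcal V$ be any complex arrangement, with the chain of Lemma 4. Let $U$ be the last $U_i$ with $|\mathcal V_i|\ge kv_i$, or $U=0$ if there is none. Because the ratios are nonincreasing,
$$
\phi(\mathcal V)\le k\dim U+|\mathcal V/U|=\sum_i\min(|\mathcal V_i|,kv_i).
$$
By (14) and Lemma 6, $r_{\mathbf G}(\mathcal V)\ge(1-\epsilon)\phi(\mathcal V)$. So every matrix in $\mathcal O$ is $(\epsilon,d)$-tight for every $d$.

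Now fix $d$. Neither $r_{\mathbf G}$ nor $\phi$ changes when $V$ is replaced by $\sum_jV_j$. It is thus enough to test tightness in dimension at most $nd$. Subspaces can be described by spanning matrices, and their dimensions by minors. Only finitely many pairs of values $(r_{\mathbf G},\phi)$ can occur. The failure of tightness is therefore a first-order condition on the entries of $\mathbf G$, in the language of rings.

Algebraically closed fields admit quantifier elimination [20, Th. 3.2.2]. The failure is thus equivalent, in all algebraically closed fields at once, to a finite disjunction of conditions
$$
h_1(\mathbf G)=\dots=h_a(\mathbf G)=0,\quad h_0(\mathbf G)\ne0,
$$
where the $h_i$ are integer polynomials. Discard the conditions in which $h_0$ is the zero polynomial. Each remaining condition contains a nonzero $h_i$ with $i\ge1$. Otherwise it would define a dense subset of $\mathbb C^{k\times n}$, which would meet $\mathcal O$.

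Let $\Psi$ be the product of one such $h_i$ from each condition and of all $k\times k$ minors. Over any finite field, $\Psi(\mathbf G)\ne0$ implies that $\mathbf G$ has rank $k$ and is $(\epsilon,d)$-tight. ∎

Together with Theorem 2, this proves Theorem 1.

## VI. Cyclic Codes

Without collusion, all cyclic codes achieve the MDS-PIR capacity [5]. We now determine when this survives collusion, for prime lengths and in large characteristic.

Let $n$ be prime, and let $\mathrm{GF}(q)$ contain a primitive $n$-th root of unity $\omega$. Every cyclic $[n,k]$ code then has a generator matrix with columns $\mathbf g_j=(\omega^{js})_{s\in\mathcal S}$, for some $k$-subset $\mathcal S\subseteq\mathbb Z/n\mathbb Z$. Denote this code by $\mathcal C_{\mathcal S}$, and put
$$
\partial=\min_{a\ne0}\bigl|(\mathcal S+a)\setminus\mathcal S\bigr|.
$$

**Theorem 4.** Let $n$ be prime, $1\le k<n$, and $d\ge k$. Suppose that $\mathrm{GF}(q)$ contains a primitive $n$-th root of unity and that its characteristic is sufficiently large in terms of $n$ and $d$. Then, for all $\mathcal S$, all $f\ge1$, and $2\le t\le n$,
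$$
1-\rho-\frac{(t-1)\partial}n\le\mathsf C^{(d)}_{f,t}(\mathcal C_{\mathcal S})\le\frac{1-\rho+1/f}{1+\partial/(2n)}.
$$

*Proof:* The lower bound is an instance of the star product protocol [7], [8]. Let $a$ attain $\partial$, and put $\mathcal S'=\mathcal S+\{0,a,\dots,(t-1)a\}$. Then $k'=|\mathcal S'|\le k+(t-1)\partial$. We may assume that $k'<n$, and we take $\beta=n-k'$.

For $h=0,\dots,k-1$, node $j$ receives $\sum_{s=0}^{t-1}\omega^{ajs}\mathbf r_{h,s}$, where the $\mathbf r_{h,s}$ are independent and uniform. If $j\equiv h+i\pmod n$ for some $i\in\mathbb N_\beta$, then $\mathbf e_{m,i}$ is added to this vector. The protocol is $t$-private because the $\omega^{aj}$ are distinct.

For each $h$, the random parts of the queries contribute a codeword of $\mathcal C_{\mathcal S'}$ to the responses. The user sees this codeword on $k'$ cyclically consecutive coordinates, which form an information set, and subtracts it. Row $i$ of the encoded file is thereby obtained on the information set $\{i,\dots,i+k-1\}$. The rate is $1-k'/n$.

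For the upper bound, put $\Theta(\mathcal V)=\frac1n\sum_i|\mathcal V/V_i|$. We first show that every complex arrangement satisfies
$$
r_{\mathbf G}(\mathcal V)\ge\rho|\mathcal V|+\frac\partial{2n}\Theta(\mathcal V).\tag{18}
$$

Suppose that $\mathcal V$ is balanced with $|\mathcal V|>0$. Put $\sigma=|\mathcal V|/(nv)$ and $S=\frac1k\sum_jP_j\otimes\mathbf g_j\mathbf g_j^*$. The operator $S$ is positive semidefinite, with rank $r_{\mathbf G}(\mathcal V)$ and trace $|\mathcal V|$. Moreover,
$$
\operatorname{tr}S^2=\sum_{i,j}N_{ij}\operatorname{tr}(P_iP_j),\qquad N_{ij}=|\mathbf g_i^*\mathbf g_j|^2/k^2.
$$
The circulant matrix $\mathbf N$ has eigenvalues $\frac n{k^2}|\mathcal S\cap(\mathcal S+a)|$. The all-one vector has eigenvalue $1/\rho$, and the other eigenvalues are at most $(1-\partial/k)/\rho$. The operators $P_j-\sigma I$ sum to zero, and their squared Frobenius norms sum to $(1-\sigma)|\mathcal V|$. Hence
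$$
\operatorname{tr}S^2\le\frac{|\mathcal V|}\rho\Bigl(1-\frac{(1-\sigma)\partial}k\Bigr),
\qquad
r_{\mathbf G}(\mathcal V)\ge\frac{(\operatorname{tr}S)^2}{\operatorname{tr}S^2}\ge\rho|\mathcal V|+\partial\,v\sigma(1-\sigma).
$$
The last lower bound is trivial when $|\mathcal V|=0$.

For a general $\mathcal V$, take the chain of Lemma 4 and put $\sigma_s=|\mathcal V_s|/(nv_s)$. Let $U$ be the last $U_s$ with $\sigma_s\ge1/2$, or $U=0$ if there is none. For all $i$ and $j$,
$$
\dim\bigl((V_i+V_j)/V_i\bigr)\le\dim U-\dim(V_i\cap U)+\dim\bigl((V_j+U)/U\bigr).
$$
Averaging over $i$ and $j$ gives
$$
\frac{\Theta(\mathcal V)}n\le\sum_sv_s\min(\sigma_s,1-\sigma_s)\le2\sum_sv_s\sigma_s(1-\sigma_s).
$$
With (14), this proves (18).

For fixed $n$, $\mathcal S$, and $d$, the assertion that (18) holds for all primitive $n$-th roots $\omega$ and all arrangements of dimension at most $nd$ is a first-order sentence. Since it is true in $\mathbb C$, it is true in all algebraically closed fields of sufficiently large characteristic [20, Cor. 2.2.10].

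Now let $\mathcal V$ be a realization of $\mathcal V^{(m)}$. Taking (9) modulo $V_i$ shows that $|\mathcal V/V_i|\ge k(\beta-\dim(V_i\cap L_m))$. Since $k\le n-1$,
$$
\Theta(\mathcal V/L_m)=\Theta(\mathcal V)-(n-1)\bigl(\lambda_2^{(m)}-\lambda_1^{(m)}\bigr)\ge\beta k-n\lambda_2^{(m)}.
$$
Also, $|\mathcal V/L_m|=|\mathcal V|-n\lambda_1^{(m)}$. By (1), (9), and (18),
$$
|\mathcal V|\ge\beta k+r_{\mathbf G}(\mathcal V/L_m)\ge\beta k+\rho\bigl(|\mathcal V|-n\lambda_1^{(m)}\bigr)+\frac\partial{2n}\bigl(\beta k-n\lambda_2^{(m)}\bigr).
$$
Take expectations, average over $m$, and apply (10). Since $\rho+\partial/n\le1$, we obtain
$$
(1-\rho+1/f)\,\mathsf D\ge\beta k\bigl(1+\partial/(2n)\bigr).\qquad∎
$$

**Corollary 2.** Fix $t\ge2$. Consider a sequence of cyclic codes and bounds $d$ satisfying the assumptions of Theorem 4, with $n\to\infty$, $f\to\infty$, and $\rho$ bounded away from one. Then $\mathsf C^{(d)}_{f,t}=1-\rho+o(1)$ if and only if $\partial=o(n)$.

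**Example 2.** If $\mathcal S$ is an interval, then $\mathcal C_{\mathcal S}$ is a GRS code and $\partial=1$. If $n\equiv3\pmod4$ and $\mathcal S$ is the set of nonzero squares, then $\mathcal C_{\mathcal S}$ is a quadratic residue code of rate close to $1/2$. The squares form a difference set, so $\partial=(n+1)/4$. Without collusion, this code approaches the PIR rate $1/2$. With two colluding nodes, the upper bound of Theorem 4 tends to $4/9$.

## VII. Conclusion

We determined the linear PIR capacity with colluding nodes and many files, up to a vanishing error, for almost all long codes of fixed rate in large characteristic. For fixed $t$ it tends to $(1-\rho)^t$, and it is attained to this accuracy by a protocol that uses only information sets. Within this model, the high rate of GRS codes is thus exceptional among MDS codes, and not every cyclic code shares it.

The upper bounds of Theorems 1 and 4 assume linear protocols and a characteristic that is large in terms of $n$ and $d$. We have not proved them for nonlinear protocols, for small characteristic, or for unbounded $d$ over a fixed field. For linear protocols, Theorem 2 reduces the extension of Theorem 1 to proving tightness over the field in question. For finite $f$ and $kt>n$, our bounds do not match in general.
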